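# Depth over Fidelity for Every Noise Law: Normal-Score Weights and a Convolution Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank-based evolution strategy with a fixed budget can average $k$ evaluations per candidate, or run $k$ times as many generations. We ask for which rank weights the second choice is right *whatever the noise law*. Let $S_k$ be the budget needed with $k$-fold averaging, in units of the noiseless budget. For normal-score weights and population size $\lambda$, we prove $S_k\ge k-1+(1-O(1/\lambda))S_1$, uniformly over $k$ and over all noise laws. No moments or densities are assumed. Among monotone weights the order $1/\lambda$ is optimal, and only asymptotically normal scores have a vanishing error. In contrast, two evaluations can beat one by an unbounded factor under truncation weights, and by a factor exponential in $\lambda$ under the default CMA-ES weights. The main tool is a pointwise convolution inequality, which implies the entropy power inequality and refines the Chernoff–Savage theorem.

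## 1 Introduction

An evolution strategy (ES) moves its search distribution according to the ranks of sampled candidates. When evaluations are noisy, the usual remedy is to evaluate each candidate several times and rank the averages. Under a fixed budget, this costs generations. Wang and Lu (2026) call this the depth–fidelity trade-off, and argue for depth.

Their framework leaves two ingredients free. Probabilistic elite membership (PEM) is defined for any rank-weight map, and their residual pool is meant to accommodate noise of unknown shape. This raises a question: *for which weights is depth over fidelity valid under every noise law?*

For Gaussian noise, the weights play no role. Averaging only rescales the noise, and one evaluation per candidate is best. For other laws, averaging also changes the *shape* of the noise, and ranks are sensitive to shape. Averaging could therefore gain much more than its reduction in variance suggests.

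We show that this happens for the standard weights, and that essentially one choice of weights prevents it. Our contributions are:

- **Depth wins for normal scores.** If the weights are expected normal order statistics, averaging never gains more than a factor $1+O(1/\lambda)$. As $\lambda\to\infty$, $k$-fold averaging wastes at least $k-1$ noiseless budgets, with equality only for Gaussian noise (Theorem 2).
- **Optimality and uniqueness.** For all monotone weights, averaging can gain a factor $1+\Omega(1/\lambda)$. The worst-case gain tends to one only if the weights approach normal scores (Theorem 3).
- **Standard weights fail.** The worst-case gain from a second evaluation is infinite for truncation, and exponential in $\lambda$ for the default logarithmic weights (Theorem 4).
- **A convolution inequality.** The reciprocal efficacy of the normal-scores rank test is superadditive over independent summands (Theorem 1 and Corollary 1).

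Section 3 defines the cost of averaging, and Section 4 develops the convolution inequality. Sections 5 and 6 state the results for evolution strategies. The remaining proofs are in the appendices.

## 2 Related Work

**Weights and noise in ES.** Arnold (2006) identified normal scores as the optimal weights on the infinite-dimensional sphere and studied them under Gaussian noise. Akimoto, Auger and Hansen (2020) gave a rigorous noiseless analysis on convex quadratics, and we use their Bernstein representation of expected weights. Arnold and Beyer (2003, 2006) derived performance laws under Cauchy and more general noise. Morinaga and Akimoto (2024) determined when averaging improves a pairwise comparison under stable noise. We know of no earlier comparison of averaging with depth that is uniform over noise laws.

**Rank tests and entropy power, and our position.** Chernoff and Savage (1958) proved that the normal-scores test is never less efficient than the $t$-test. Gastwirth and Wolff (1968) gave an elementary proof, and Hodges and Lehmann (1956) found the worst case for Wilcoxon scores. In our setting, such results correspond to the limit in which the population, the noise level and $k$ are all infinite, so that averaged noise is Gaussian. We keep all three finite, which requires a convolution inequality of the kind proved by Stam (1959) for Fisher information and entropy. The closest argument is Rioul's (2017) proof of the entropy power inequality, which also averages derivatives of transport maps from the Gaussian. To our knowledge, the pointwise inequality below and its consequence for rank efficacy are new.

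## 3 Preliminaries

### 3.1 Noisy Ranking and the PEM Drift

Throughout, $\lambda\ge2$, and the weights $w_1\ge\dots\ge w_\lambda$ are real and not all equal. Put $\delta_j=w_j-w_{j+1}$. A generation samples $x_i=m+\sigma Az_i$ with independent $z_i\sim\mathcal N(0,\mathrm{Id})$. It evaluates each candidate $k$ times, computes the ranks $r_i$ of the averages, and updates
$$m\leftarrow m+\eta\sum_{i=1}^\lambda w_{r_i}(x_i-m).$$

Consider a linear objective $f(x)=g^\top x$ with i.i.d. additive noise. Let $D$ be the noise law in units of $\sigma\|A^\top g\|$. It may be **any** probability law on $\mathbb R$. With $e=A^\top g/\|A^\top g\|$, the candidates are ranked by
$$Z_i+\bar\varepsilon_{k,i},\qquad Z_i=e^\top z_i,$$
where $\bar\varepsilon_{k,i}$ is the mean of $k$ draws from $D$.

The PEM weights of Wang and Lu are $w_i^\star=\mathbb E[w_{r_i}\mid x_{1:\lambda}]$. The PEM step and the ordinary step have the same mean:
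$$\mathbb E\sum_iw_i^\star z_i=\mathbb E\sum_iw_{r_i}z_i=-c_k\,e,\qquad c_k:=-\mathbb E\sum_iw_{r_i}Z_i.$$
Let $c_\circ$ denote this drift in the absence of noise. Both are positive, by Lemma 1 below.

### 3.2 Fixed-Budget Slowdown

The component of $\sum_iw_{r_i}z_i$ orthogonal to $e$ is Gaussian, with variance $\|w\|^2$ per coordinate for every $k$. Squared drift per unit of this dispersion and per oracle call is thus proportional to $c_k^2/k$. Define the *slowdown* and the *worst-case gains from fidelity* by
$$S_k=k\,\frac{c_\circ^2}{c_k^2},\qquad \Gamma(w)=\sup_{D,\,k}\frac{S_1}{S_k},\qquad \Gamma_2(w)=\sup_D\frac{S_1}{S_2}.$$

The next proposition shows that $S_k$ is the factor by which the budget must grow to match noiseless progress. It is the classical quality-gain calculation (Arnold, 2006), carried out for a whole run and an arbitrary noise law.

**Proposition 1.** *Fix $\lambda,w,D$ and positive constants $s,b,\eta_{\max}$, and an integer $K\ge1$. Let $f(x)=\|x\|^2$ on $\mathbb R^d$, with oracle $f(x)(1+2s\varepsilon/d)$, $\varepsilon\sim D$. Run the ES from $m_0\ne0$ with $A=\mathrm{Id}$ and $\sigma_t=s\|m_t\|/d$. Let $T$ be the number of generations completed within $bd$ evaluations, and put $\rho=c_\circ^2/(\lambda\|w\|^2)$. As $d\to\infty$:*

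1. *For constant $k$ and $\eta=c_k/(s\|w\|^2)$, we have $\log\frac{f(m_T)}{f(m_0)}\to-\rho b/S_k$ in probability.*
2. *For every rule that chooses $k_t\le K$ and $\eta_t\in[0,\eta_{\max}]$ from earlier generations,*
$$\log\frac{f(m_T)}{f(m_0)}\ge-\frac{\rho b}{\min_{k\le K}S_k}-o_P(1).$$

## 4 Method: Local Scales and Weight Profiles

### 4.1 Separating the Weights from the Noise

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $Z$ denote a standard normal variable independent of everything else. The function $I=\phi\circ\Phi^{-1}$ is concave on $[0,1]$, symmetric about $1/2$, and zero at the endpoints.

Call a random variable $X$ *regular* if it has a bounded, continuous, everywhere positive density $p_X$. For example, $Z+\varepsilon$ is regular for every $\varepsilon$. With $F_X$ the distribution function, define the *local scale*
$$a_X(x)=\frac{I(F_X(x))}{p_X(x)}=\frac1{(\Phi^{-1}\circ F_X)'(x)}.$$
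It is constant exactly when $X$ is Gaussian, in which case it is the standard deviation.

A candidate whose observed value lies at quantile $u$ has expected weight
$$W(u)=\sum_{j=1}^\lambda w_j\binom{\lambda-1}{j-1}u^{j-1}(1-u)^{\lambda-j}.$$
Set
$$\beta(u)=-W'(u)=(\lambda-1)\sum_{j=1}^{\lambda-1}\delta_j\binom{\lambda-2}{j-1}u^{j-1}(1-u)^{\lambda-1-j}.\tag{1}$$
We call $\psi=I\beta$ the *profile* of $w$, and write $\bar\psi=\int_0^1\psi$. For regular $X$, put
$$J(X)=\int p_X^2\,\beta(F_X)\,dx=\mathbb E\,\frac{\psi(F_X(X))}{a_X(X)}.$$
Then $J(tX)=J(X)/t$ for $t>0$, and $J(Z)=\bar\psi$.

**Lemma 1.** *We have $c_k=\lambda J(Z+\bar\varepsilon_k)$, and hence $S_k=k\bar\psi^2/J(Z+\bar\varepsilon_k)^2$.*

*Proof.* Let $Y=Z+\bar\varepsilon_k$. Conditioning on one candidate and its noise gives $c_k=-\lambda\,\mathbb E[Z\,W(F_Y(Y))]$. The function $W\circ F_Y$ has the bounded continuous derivative $-p_Y\beta(F_Y)$. Gaussian integration by parts in $Z$ finishes the proof. ∎

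For Gaussian noise of variance $\vartheta^2$, this gives $S_k=k+\vartheta^2=S_1+k-1$ for all weights.

### 4.2 A Pointwise Convolution Inequality

Standard deviations of independent Gaussians add in squares. For local scales, one inequality survives.

**Theorem 1.** *Let $X_1,\dots,X_n$ be independent and regular, with sum $X$. Then, almost surely,*
$$a_X(X)^2\ \ge\ \sum_{i=1}^n\big(\mathbb E[a_{X_i}(X_i)\mid X]\big)^2.$$

*Proof.* Assume $n\ge2$. The variables $G_i=\Phi^{-1}(F_{X_i}(X_i))$ are independent standard normals, and
$$\mathbb E[G_i\mathbf 1\{X_i>y\}]=I(F_{X_i}(y))=a_{X_i}(y)\,p_{X_i}(y).$$
Conditioning on $X-X_i$ therefore gives
$$\mathbb E[G_i\mathbf 1\{X>x\}]=\int a_{X_i}(y)\,p_{X_i}(y)\,p_{X-X_i}(x-y)\,dy=p_X(x)\,\mathbb E[a_{X_i}(X_i)\mid X=x].$$

For a unit vector $\theta$, the variable $G=\sum_i\theta_iG_i$ is standard normal. Among events $E$ of a given probability, $\mathbb E[G\mathbf 1_E]$ is largest for an upper tail of $G$. This is the familiar Gaussian level-one bound $\mathbb E[G\mathbf 1_E]\le I(\Pr E)$. Taking $E=\{X>x\}$ yields
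$$p_X(x)\sum_i\theta_i\,\mathbb E[a_{X_i}(X_i)\mid X=x]\le I(F_X(x)).$$
Divide by $p_X(x)$ and maximize over $\theta$. ∎

For any $\varepsilon$ we have $\mathbb E[Z\mathbf 1\{Z+\varepsilon>y\}]=p_{Z+\varepsilon}(y)$. The same level-one bound then gives
$$a_{Z+\varepsilon}\ge1.\tag{2}$$

### 4.3 Entropy Power and Rank Efficacy

Let $N_q(X)=(\mathbb E\,a_X(X)^q)^{2/q}\in[0,\infty]$ for $q\neq0$, and let $N_0(X)=\exp(2\,\mathbb E\log a_X(X))$.

**Corollary 1.** *In the setting of Theorem 1,*
$$N_q(X)\ge\sum_iN_q(X_i)\qquad\text{for every }q\le1,$$
*where for $q=0$ all the entropies are assumed finite. For $q=-1$, the inequality holds for all independent variables with densities, with*
$$\frac1{N_{-1}(X)}=\Big(\int_{0<F_X<1}\frac{p_X^2}{I(F_X)}\,dx\Big)^2.\tag{3}$$

Since $N_0(X)=e^{2h(X)}/(2\pi e)$, where $h$ is differential entropy, the case $q=0$ is the known entropy power inequality.

Expression (3) is the classical Pitman efficacy of the normal-scores test. The Chernoff–Savage theorem says that $N_{-1}(X)\le\operatorname{Var}X$. For i.i.d. summands, Corollary 1 refines it to
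$$N_{-1}(X_1)\ \le\ N_{-1}\Big(\frac{X_1+\dots+X_k}{\sqrt k}\Big)\ \le\ \operatorname{Var}X_1.$$
So averaging observations in groups of any size before ranking never increases the efficacy of that test per observation.

## 5 Theory

### 5.1 Normal Scores Make Depth Safe

The *normal-score weights* are $w_j^{\mathrm N}=-\mathbb E\,Z_{j:\lambda}$, where $Z_{j:\lambda}$ is the $j$-th smallest of $\lambda$ independent standard normals. Their profile is almost flat.

**Lemma 2.** *For $w^{\mathrm N}$ and $t=(\lambda-1)\min(u,1-u)$, we have $\ \dfrac{t}{2+t}\le\psi(u)\le1$.*

The profile still vanishes at both ends, and the noise law may be tailored to $\lambda$. The next theorem holds uniformly nonetheless.

**Theorem 2.** *For normal-score weights, every $\lambda\ge2$, every noise law $D$ and every $k\ge1$,*
$$S_k\ \ge\ k-1+\Big(1+\frac{53}{\lambda-1}\Big)^{-2}S_1.\tag{4}$$
*For fixed $D$ and $k$, the limit $S_k^\infty=\lim_{\lambda\to\infty}S_k$ exists and is finite, and*
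$$S_k^\infty\ \ge\ k-1+S_1^\infty.\tag{5}$$
*For $k\ge2$, equality holds in (5) if and only if $D$ is Gaussian or a point mass.*

By (4), $k=1$ is the unique best choice whenever $\lambda-1\ge106\,S_1$. For any fixed noise law, this holds for all large $\lambda$. By Proposition 1(2), adapting $k$ between generations then gains nothing either.

### 5.2 Optimality and Uniqueness

**Theorem 3.** *For all weights $w$,*
$$\log\Gamma(w)\ \ge\ \int_0^1\Big(\sqrt{\psi(u)/\bar\psi}-1\Big)^2du\ \ge\ \frac1{544\,\lambda}.\tag{6}$$
*Consequently $\inf_w\Gamma(w)=1+\Theta(1/\lambda)$, and normal scores attain this order. If a sequence of weight vectors satisfies $\Gamma(w)\to1$, then*
$$\frac{W(u)-W(1/2)}{\bar\psi}\to-\Phi^{-1}(u)\quad\text{locally uniformly on }(0,1).$$

The normalization is unavoidable, because $\Gamma$ is unchanged by shifting the weights or multiplying them by a positive constant.

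## 6 Counterexamples for Standard Weights

The truncation and logarithmic weights considered by Wang and Lu do not distinguish among the worst candidates. A second evaluation can exploit this.

**Theorem 4.**

1. *For top-$\mu$ truncation with $4\le\mu\le\lambda-4$, we have $\Gamma_2(w)=\infty$. Bounded symmetric noise suffices.*
2. *If $\delta_j=0$ for all $j>\lambda/2$, then $\Gamma_2(w)\ge1.12^{\lambda-2}/(2\cdot30^4)$. Bounded mean-zero noise suffices.*

Part 1 includes $(\mu,\lambda)=(7,15)$. Part 2 includes the default positive logarithmic weights of CMA-ES.

Both examples use large noise with an atom. Candidates that hit the same atom are ranked correctly among themselves. With one evaluation, they occupy ranks where the weights are flat, so this information is lost. Averaging two evaluations moves an atom to ranks where the weights vary.

## 7 Conclusion

Whether depth beats averaging under every noise law depends on the weights. It does for normal scores, up to an error of optimal order, and asymptotically for no other monotone weights. The reason is a convolution inequality for the local scale.

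Our comparison concerns sample means, with the same $k$ for all candidates in a generation, equal mutation strength and a tuned learning rate. It does not cover medians, racing within a generation, covariance adaptation, or the residual-bootstrap estimator of PEM. The constants are not optimized, and (4) and Theorem 4(2) are weak at small population sizes. We have not determined whether $N_{-1}((X_1+\dots+X_k)/\sqrt k)$ is nondecreasing at every step in $k$. Corollary 1 gives this only from $k$ to its multiples.

## Appendix A: The Fixed-Budget Rate

*Proof of Proposition 1.* Put $e=m_t/\|m_t\|$ and $\hat z=\sum_iw_{r_i}z_i$. Then
$$\frac{f(m_{t+1})}{f(m_t)}=1+\frac{\xi_t}d,\qquad \xi_t=2\eta_ts\,e^\top\hat z+\eta_t^2s^2\frac{\|\hat z\|^2}d.$$
By scale and rotation invariance, the law of $(e^\top\hat z,\|\hat z\|^2)$ given the past depends only on $d$ and $k_t$.

To find its limit, take $e$ to be the first coordinate vector, and let each $z_i$ consist of the first $d$ terms of an infinite Gaussian sequence. Almost surely $z_i^\top z_j/d\to\mathbf 1\{i=j\}$, and the averaged observations $\bar y_i$ satisfy
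$$\frac d{2s}\Big(\frac{\bar y_i}{f(m_t)}-1\Big)\to Z_i+\bar\varepsilon_{k,i}+\frac s2.$$
These limits are almost surely distinct, so the ranks eventually agree with those of Section 3.1. Also $\|\hat z\|^2/d\to\|w\|^2$.

Whatever the ranks, $|e^\top\hat z|\le\|w\|\sum_i|Z_i|$ and $\|\hat z\|^2/d\le\|w\|^2\sum_i\|z_i\|^2/d$. The right sides have second moments bounded uniformly in $d$. Hence, uniformly over the allowed $(k_t,\eta_t)$,
$$\mathbb E[\xi_t\mid\text{past}]=-2\eta_tsc_{k_t}+\eta_t^2s^2\|w\|^2+o(1),\qquad \mathbb E[\xi_t^2\mid\text{past}]=O(1).$$

We have $T\le bd$, and the event $\{t<T\}$ is determined before generation $t$ is sampled. So the martingale part of $d^{-1}\sum_{t<T}\xi_t$ has variance $O(1/d)$. Likewise $\sum_{t<T}(\xi_t/d)^2$ has mean $O(1/d)$, which lets us linearize the logarithms:
$$\log\frac{f(m_T)}{f(m_0)}=\frac1d\sum_{t<T}\big(-2\eta_tsc_{k_t}+\eta_t^2s^2\|w\|^2\big)+o_P(1).$$
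Each summand is at least $-c_{k_t}^2/\|w\|^2=-\rho\lambda k_t/S_{k_t}$, with equality at $\eta_t=c_{k_t}/(s\|w\|^2)$. Part 2 follows from $\sum_{t<T}\lambda k_t\le bd$. Part 1 follows from $T=\lfloor bd/(k\lambda)\rfloor$. ∎

## Appendix B: Superadditivity

*Proof of Corollary 1.* For a unit vector $\theta$ with nonnegative entries, Theorem 1 gives
$$a_X(X)\ge\mathbb E\Big[\sum_i\theta_ia_{X_i}(X_i)\,\Big|\,X\Big].$$
For $q\le1$, the power mean of order $q$ of a positive variable does not decrease under conditional expectation, by Jensen's inequality. It is also superadditive, by the reverse Minkowski inequality. Thus $N_q(X)^{1/2}\ge\sum_i\theta_iN_q(X_i)^{1/2}$. Maximize over $\theta$.

Now let $X$ have an arbitrary density, and let $\kappa(X)$ be the integral in (3). Set the integrand to zero where $F_X\in\{0,1\}$. Cauchy–Schwarz and the concavity of $I$ give
$$p_{X+tZ}(x)^2\le\mathbb E\Big[\frac{p_X^2}{I(F_X)}(x-tZ)\Big]\;I(F_{X+tZ}(x)).$$
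Hence $\kappa(X+tZ)\le\kappa(X)$. As $t\to0$, the densities converge almost everywhere and the distribution functions converge everywhere. Fatou's lemma then gives $\kappa(X+tZ)\to\kappa(X)$. Apply the regular case to $X_i+tZ_i$, with independent standard normals $Z_i$, and let $t\to0$. ∎

## Appendix C: Normal-Score Weights

### C.1 The Profile

*Proof of Lemma 2.* A point $x$ lies in $[Z_{j:\lambda},Z_{j+1:\lambda})$ exactly when $j$ of the $\lambda$ normals are at most $x$. Integrating over $x$ gives
$$\delta_j=\binom\lambda j\int_0^1\frac{v^j(1-v)^{\lambda-j}}{I(v)}\,dv.\tag{7}$$

**Step 1 (lower bound).** By (1) and (7),
$$\beta(u)=\frac{\lambda-1}{\lambda+1}\,\mathbb E\frac1{I(B)},$$
where $j-1\sim\mathrm{Bin}(\lambda-2,u)$ and, given $j$, $B\sim\mathrm{Beta}(j+1,\lambda-j+1)$. The mean of $B$ is $\bar u=(2+(\lambda-2)u)/(\lambda+2)$.

By symmetry assume $u\le1/2$, so that $\bar u\ge u$. Concavity of $I$ gives $\mathbb E[1/I(B)]\ge1/I(\bar u)$ and $I(\bar u)\le I(u)\,\bar u/u$. Therefore
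$$\psi(u)\ge\frac{\lambda-1}{\lambda+1}\cdot\frac u{\bar u}\ge\frac{(\lambda-1)u}{2+(\lambda-1)u}.$$

**Step 2 (a concave function).** Let $R(u)=u(1-u)/I(u)$, extended continuously by $R(0)=R(1)=0$. We claim that $R$ is concave. Write $u=\Phi(z)$ and $\Delta=2\Phi(z)-1$. Using $I'=-z$ and $I''=-1/I$, we find
$$I^3R''=-(1+2z^2)\,\chi(z),\qquad \chi=\frac{2\phi^2+2z\Delta\phi}{1+2z^2}-\Phi(1-\Phi).$$
The function $\chi$ is even and tends to zero at infinity. Differentiation gives
$$\chi'(z)=\frac{\phi\,[(3-2z^2)\Delta-8z\phi]}{(1+2z^2)^2}.$$
The bracket is negative for $z\ge\sqrt{3/2}$. For $0\le z\le\sqrt{3/2}$, the bounds $\Delta\le2z\phi(0)$ and $e^{-z^2/2}\ge1-z^2/2$ give
$$(3-2z^2)\Delta\le(6-4z^2)z\phi(0)\le8z\phi(z).$$
So $\chi$ decreases to zero on $[0,\infty)$. Hence $\chi\ge0$ and $R''\le0$.

**Step 3 (upper bound).** With $B'\sim\mathrm{Beta}(j,\lambda-j)$, formula (7) and Jensen's inequality give
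$$\delta_j=\frac\lambda{j(\lambda-j)}\,\mathbb ER(B')\le\frac\lambda{j(\lambda-j)}R(j/\lambda).$$
Substitute this in (1) and apply Jensen's inequality again:
$$u(1-u)\beta(u)\le\sum_{j=0}^\lambda\binom\lambda ju^j(1-u)^{\lambda-j}R(j/\lambda)\le R(u).$$
This is $\psi\le1$. ∎

### C.2 A Two-Copy Estimate

The next lemma handles the quantiles where the profile is small.

**Lemma 3.** *Let $\psi$ be the normal-score profile. Let $(U_1,a_1)$ and $(U_2,a_2)$ be i.i.d., with $U_i$ uniform on $(0,1)$ and $a_i\ge1$. Let $U_0$ be uniform, with arbitrary dependence on these pairs. Then*
$$\mathbb E\,\frac{2\psi(U_0)}{a_1+a_2}\le\Big(1+\frac{53}{\lambda-1}\Big)\,\mathbb E\,\frac{\psi(U_1)}{a_1}.$$

*Proof.* Put $n=\lambda-1$, $\psi_i=\psi(U_i)$, $H=2/(a_1+a_2)$ and $\mathcal J=\mathbb E[\psi_1/a_1]$. The variable $n\min(U_1,1-U_1)$ has density $2/n$ on $[0,n/2]$. So Lemma 2 gives
$$\mathbb E(1-\psi_1)^2\le\frac2n\int_0^\infty\frac{4\,dt}{(2+t)^2}=\frac4n,\qquad \Pr(\psi_1\le x)\le\frac{8x}n\quad(0\le x\le\tfrac12).\tag{8}$$
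Let $E=\{\psi_1\ge\frac12,\ \psi_2\ge\frac12\}$.

**Step 1 (on $E$).** Put $b_i=\mathbf 1\{\psi_i\ge\frac12\}/\psi_i$. Since $H\le(a_1a_2)^{-1/2}$,
$$\psi_0H\mathbf 1_E\le\Big(\frac{\psi_1\psi_2}{a_1a_2}\Big)^{1/2}\cdot\psi_0\cdot(b_1b_2)^{1/2}.$$
Apply Hölder's inequality with exponents $2,4,4$, then independence, then the weighted AM–GM inequality:
$$\mathbb E[\psi_0H\mathbf 1_E]\le\mathcal J\,(\mathbb E\psi_1^4)^{1/4}(\mathbb Eb_1^2)^{1/2}\le\mathcal J\;\mathbb E\Big[\frac{\psi_1^4}4+\frac{b_1^2}2+\frac14\Big].$$
The last bracket is below $1$ when $\psi_1<\frac12$. For $\psi_1=x\in[\frac12,1]$, it equals
$$1+(1-x)^2\,\frac{(1+x)^2(x^2+2)}{4x^2}.$$
The fraction is convex in $x$, with endpoint values $81/16$ and $3$. By (8),
$$\mathbb E[\psi_0H\mathbf 1_E]\le\Big(1+\frac{81}{4n}\Big)\mathcal J.$$

**Step 2 (off $E$).** Either $\psi_2\le\min(\psi_1,\frac12)$, or the same holds with the indices exchanged. In the first case use $\psi_0H\le2/a_1$, and in the second use $\psi_0H\le2/a_2$. Independence and (8) give
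$$\mathbb E[\psi_0H\mathbf 1_{E^c}]\le2\,\mathbb E\Big[\frac2{a_1}\cdot\frac{8\psi_1}n\Big]=\frac{32}n\mathcal J.$$
Add the two estimates, and note that $81/4+32<53$. ∎

### C.3 Proof of Theorem 2

The case $k=1$ of (4) is trivial, so let $k\ge2$.

**Step 1 (redistributing the signal).** Let $Y_1,\dots,Y_k$ be independent copies of $Y=Z+\varepsilon$. Let $Z_0$ be a further independent standard normal, and set
$$V=\sqrt{k-1}\,Z_0+\frac{Y_1+\dots+Y_k}{\sqrt k}.$$
The normal terms in $V$ have total variance $k$, so $V$ has the law of $\sqrt k(Z+\bar\varepsilon_k)$. By Lemma 1,
$$S_k=\big(\bar\psi/J(V)\big)^2,\qquad S_1=\big(\bar\psi/J(Y)\big)^2.$$

**Step 2 (convolution).** Put $a_i=a_Y(Y_i)$, which is at least $1$ by (2). By exchangeability, $\alpha=\mathbb E[a_i\mid V]$ does not depend on $i$. The summands of $V$ have local scales $\sqrt{k-1}$ and $a_i/\sqrt k$. Theorem 1 therefore gives
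$$a_V(V)^2\ge k-1+\alpha^2.$$
Equivalently, $1/a_V(V)\le\omega(1/\alpha)$, where $\omega(h)=h/\sqrt{1+(k-1)h^2}$. The function $\omega$ is increasing and concave on $[0,\infty)$.

**Step 3 (averaging).** Let $U_0=F_V(V)$. Since $\alpha=\mathbb E[(a_1+a_2)/2\mid V]$, Jensen's inequality gives $1/\alpha\le\mathbb E[2/(a_1+a_2)\mid V]$. Now apply Jensen's inequality to $\omega$, under the probability measure with density $\psi(U_0)/\bar\psi$:
$$\frac{J(V)}{\bar\psi}\le\mathbb E\Big[\frac{\psi(U_0)}{\bar\psi}\,\omega(1/\alpha)\Big]\le\omega\Big(\frac1{\bar\psi}\,\mathbb E\frac{2\psi(U_0)}{a_1+a_2}\Big).$$
Because $\omega(h)^{-2}=k-1+h^{-2}$, this says
$$S_k\ge k-1+\bar\psi^2\Big(\mathbb E\frac{2\psi(U_0)}{a_1+a_2}\Big)^{-2}.\tag{9}$$
Lemma 3 with $U_i=F_Y(Y_i)$ now proves (4).

**Step 4 (the limit and equality).** By Lemma 2, $\psi\to1$ boundedly on $(0,1)$ as $\lambda\to\infty$. By (2) and dominated convergence, $S_k\to kN_{-1}(Z+\bar\varepsilon_k)<\infty$ for every $k\ge1$. Passing to the limit in (9) gives
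$$S_k^\infty\ge k-1+\Big(\mathbb E\frac2{a_1+a_2}\Big)^{-2}\ge k-1+\Big(\mathbb E\frac1{a_1}\Big)^{-2}=k-1+S_1^\infty.$$
The second inequality is strict unless $a_1=a_2$ almost surely. In that case, independence and continuity force $a_Y$ to be constant, so $Z+\varepsilon$ is Gaussian. Dividing characteristic functions shows that $D$ is Gaussian or a point mass. The converse was noted after Lemma 1. ∎

## Appendix D: Lower Bounds

### D.1 Proof of Theorem 3

Rescale $w$ so that $\bar\psi=1$. We use the following continuity property. If uniformly bounded densities converge pointwise to a density, then $J$ converges. Indeed, Scheffé's lemma gives convergence in $L^1$, hence in $L^2$, and the distribution functions converge uniformly.

**Step 1 (a noise law adapted to $w$).** Fix $\zeta>0$. Let $G$ be standard normal, and put $X=L(G)-\mathbb EL(G)$, where
$$L(z)=\int_0^z\big(\zeta+\psi(\Phi(x))\big)^{1/3}dx.$$
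Then $X$ is regular and $a_X(X)=L'(G)$. With $Q=\int_0^1(\zeta+\psi)^{2/3}$, we have $J(X)\le Q$. The Gaussian Poincaré inequality $\operatorname{Var}L(G)\le\mathbb EL'(G)^2$ gives $\operatorname{Var}X\le Q$.

Fix $t>0$, and for each $k$ take the noise $\varepsilon=\sqrt k\,X/t$. As $k\to\infty$, the central limit theorem gives $\bar\varepsilon_k\Rightarrow\mathcal N(0,\operatorname{Var}X/t^2)$. The densities of $Z+\bar\varepsilon_k$ thus converge pointwise and boundedly, as do those of $X+tZ/\sqrt k$. By Lemma 1,
$$\frac{S_k}k\to1+\frac{\operatorname{Var}X}{t^2},\qquad \frac{S_1}k=\frac1{t^2J(X+tZ/\sqrt k)^2}\to\frac1{t^2J(X)^2}.$$
Hence $\Gamma(w)\ge1/(Q^2(t^2+Q))$. Letting $t,\zeta\to0$ gives $\Gamma(w)\ge(\int\psi^{2/3})^{-3}$.

Hölder's inequality and $\int\psi=1$ give $\int\psi^{2/3}\le(\int\sqrt\psi)^{2/3}$. Therefore
$$\log\Gamma(w)\ge-2\log\int\sqrt\psi\ \ge\ 2-2\int\sqrt\psi=\int(\sqrt\psi-1)^2=:\mathcal H.$$

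**Step 2 (no profile is flat near zero).** Let $0<u\le1/(4\lambda)$. By (1), $\beta(u)/(1-u)^{\lambda-2}$ is nondecreasing. So
$$\beta(u/16)\le\frac{\beta(u)}{1-\lambda u}\le\frac43\beta(u).$$
For $v\le1/8$ we have $z=-\Phi^{-1}(v)\ge1$. The Mills bound $v\ge z\phi(z)/(1+z^2)$ then gives $vI'(v)/I(v)\ge1/2$. Integrating gives $I(u/16)\le I(u)/4$, and so $\psi(u/16)\le\psi(u)/3$.

The half-plane $\{x\ge\sqrt3\,y\}$ has squared distance $(\sqrt3-1)^2/4>1/8$ from $(1,1)$. Thus
$$\big(\sqrt{\psi(u)}-1\big)^2+\big(\sqrt{\psi(u/16)}-1\big)^2\ge\frac18.$$
Integrating over $0<u\le1/(4\lambda)$ yields $17\mathcal H\ge1/(32\lambda)$. This proves (6). The matching upper bound on $\inf_w\Gamma(w)$ follows from (4).

**Step 3 (uniqueness).** Cauchy–Schwarz gives $\int|\psi-1|\le2\sqrt{\mathcal H}$. Moreover,
$$W(u)-W(1/2)+\Phi^{-1}(u)=\int_{1/2}^u\frac{1-\psi(v)}{I(v)}\,dv.$$
The right side has absolute value at most $2\sqrt{\log\Gamma(w)}/I(u)$, which proves the last claim. ∎

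### D.2 Proof of Theorem 4

**Step 1 (large noise with atoms).** Take $\varepsilon=M\xi$ and $Y=Z+M\bar\xi_k$. Write $\pi(x)=\Pr(\bar\xi_k=x)$ and $\ell(x)=\Pr(\bar\xi_k<x)$. Let $\mathbb E'$ denote expectation over an independent copy $\bar\xi_k'$. As $M\to\infty$,
$$p_Y(Y)=\mathbb E'\phi\big(Z+M(\bar\xi_k-\bar\xi_k')\big)\to\pi(\bar\xi_k)\phi(Z).$$
In the same way, $F_Y(Y)\to\ell(\bar\xi_k)+\pi(\bar\xi_k)\Phi(Z)$. Since $J(Y)=\mathbb E[p_Y(Y)\beta(F_Y(Y))]$, bounded convergence gives
$$J(Y)\to\Lambda_k:=\sum_x\pi(x)^2\int\phi(z)^2\,\beta\big(\ell(x)+\pi(x)\Phi(z)\big)\,dz.$$
If $\xi$ has an atom, then $\Lambda_1>0$, and Lemma 1 gives
$$\Gamma_2(w)\ge\frac{\Lambda_2^2}{2\Lambda_1^2}.\tag{10}$$

**Step 2 (truncation).** Here $\beta(u)$ is a positive multiple of $u^{\mu-1}(1-u)^{\lambda-1-\mu}$, and both exponents are at least $3$. Let $\xi$ equal $1$ and $-1$ with probability $p$ each, and otherwise be uniform on $(-1,1)$.

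Its atoms occupy the quantiles $[0,p]$ and $[1-p,1]$, so $\Lambda_1=O(p^5)$. The average $\bar\xi_2$ has an atom of mass $2p^2$ at zero, occupying $[\frac12-p^2,\frac12+p^2]$. So $\Lambda_2=\Omega(p^4)$. Let $p\to0$ in (10).

**Step 3 (weights flat on the worse half).** Let $\xi$ be uniform on $(-1,0)$ with probability $2/3$, zero with probability $1/30$, and uniform on $(1,2)$ with probability $3/10$. Its only atom occupies the quantiles $[2/3,\,0.7]$.

The average $\bar\xi_2$ is at most zero exactly when neither draw is positive, which has probability $0.49$. Its only atom has mass $1/900$, and so occupies $[0.49-1/900,\,0.49]$.

Since $\delta_j=0$ for $j>\lambda/2$, formula (1) expresses $\beta(u)/(u(1-u))^{\lambda/2-1}$ as a nonnegative combination of the nonincreasing functions $((1-u)/u)^{\lambda/2-j}$. For $u\in[0.49-1/900,\,0.49]$ and $v\in[2/3,\,0.7]$, it follows that
$$\frac{\beta(u)}{\beta(v)}\ge\Big(\frac{u(1-u)}{v(1-v)}\Big)^{\lambda/2-1}\ge\Big(\frac{0.249}{2/9}\Big)^{\lambda/2-1}\ge1.12^{\lambda/2-1}.$$
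Hence $\Lambda_2/\Lambda_1\ge30^{-2}\cdot1.12^{\lambda/2-1}$, and (10) gives the bound. Centering $\xi$ changes no ranks, so the noise can be taken to have mean zero. ∎
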